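# Cache use for stencil operations in a hierarchy of direct-mapped caches

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well one evaluation order for a stencil operator on a large $d$-dimensional grid can serve several caches at once. The caches are direct-mapped with one-word lines, each size divides the next, and the cost is the number of replacement loads of the input array per grid point. For two caches we determine all achievable pairs of costs, up to constant factors, from the successive minima of the two interference lattices. The only condition on the lattices is that their shortest vectors exceed a constant depending on the stencil. On favorable grids, whose shortest lattice vectors have length of order $S^{1/d}$ at cache size $S$, we do the same for any fixed number of caches.

If a grid is favorable at all power-of-two sizes, one order has cost $O(S^{-1/d}/\log S)$ at all of them, and this uniform bound is best possible. Each size separately allows $\Theta(S^{-1/(d-1)})$. That smaller cost is attainable at all sizes together only on grids with a lattice vector of bounded length, and we construct grids on which the Morton order attains it.

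## 1 Introduction

Data on its way from memory to a processor passes through several caches of different sizes, but a program has only one order of computation to offer them. When a stencil operator is applied to an array, every input value is loaded once, whatever the order. What the order controls is the number of values loaded again. We call this number, divided by the number of grid points, the *overhead*.

For a single cache of size $S$ the overhead has been studied through tiling and padding [6], through the congruences that describe conflicts [4, 5], and through isoperimetric inequalities [1, 2, 3]. Frumkin and Van der Wijngaart [1] proved a lower bound of order $S^{-1/(d-1)}$. For a direct-mapped cache they obtained $O(S^{-1/d})$ on grids whose interference lattice has no short vector, and they named the secondary cache as a subject for further study. Hupp and Jacob [3] sharpened the constants for one fully associative cache.

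Cache-oblivious algorithms [7, 8] and simulations on caches of low associativity [7, 9] control the total number of loads up to a constant factor, which is too coarse to see the overhead. Bilardi and Peserico [10] constructed computations for which no schedule suits all memory hierarchies. We know of no earlier bound that couples the overheads of a stencil computation in two caches.

In this paper we ask whether an order that is good for one interference lattice can also be good for a sublattice. We work with large grids and direct-mapped caches with one-word lines, each size dividing the next. There are three results, each tight up to constant factors.

First, we find the complete trade-off between two caches, for all lattices whose shortest vector exceeds a constant (Theorems 1 and 2). It is governed by the number of independent vectors of the secondary lattice that fit in a block of the primary cache.

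Second, we solve the problem for any fixed number of caches on favorable grids (Theorem 3). Both exponents of [1] appear in the answer: tuning an order afresh for a larger cache of size $S'$ costs the smaller caches an overhead of order $S'^{-1/d}$. On grids favorable at all power-of-two sizes, the best bound that one order can meet at all of them is $S^{-1/d}/\log S$ (Theorem 4).

Third, the bound $S^{-1/(d-1)}$ can be met at all power-of-two sizes only if the lattice has a vector of bounded length, and on suitable grids of this kind it is met (Theorem 5). There, direct-mapped caches do polynomially better than any order can do uniformly in fully associative LRU caches (Theorem 6).

## 2 Cache model and definitions

We use the model of [1] with associativity one and one word per line. Let $d\ge2$, let $G=\{x\in\mathbb Z^d:0\le x_i<n_i\}$, and let $l=\min n_i$. The stencil $K\subset\mathbb Z^d$ is a finite set containing $0$ and $\pm e_1,\dots,\pm e_d$. Its Euclidean diameter is $\Delta$.

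The array $q=Ku$ is computed on $R=\{x:x+K\subset G\}$, in some linear order $\prec$. The evaluation at $x$ reads each value $u(p)$ with $p\in x+K$ once, and we call $x$ a *user* of these values. Only the reads of $u$ pass through the caches, and $u$ is not copied.

The array is stored in column-major form. Hence $u(p)$ and $u(p')$ share a location in a cache of size $S$ exactly when $p-p'$ belongs to the *interference lattice*
$$L(S)=\{v\in\mathbb Z^d: v_1+n_1v_2+\dots+n_1\cdots n_{d-1}v_d\equiv0 \bmod S\},$$
whose determinant is $S$. The cache starts empty. Every load of a value after its first is a *replacement load*. The overhead $\epsilon(S)$ is the number of replacement loads divided by $|G|$, so $\epsilon(S)\le|K|$.

A *hierarchy* has increasing sizes $S_1\mid S_2\mid\cdots$. We write $L_j=L(S_j)$ and $\epsilon_j=\epsilon(S_j)$, so that $L_1\supset L_2\supset\cdots$. A read of $u(p)$ is a hit in cache $j$ exactly when the preceding read from $p+L_j$ was also of $u(p)$. A hit in one cache is therefore a hit in all larger ones, cf. [15]. Thus $\epsilon_1\ge\epsilon_2\ge\cdots$, and it does not matter whether a cache sees all reads or only the misses of its predecessor.

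Let $\lambda_1\le\lambda_2\le\cdots$ be the Euclidean successive minima of a lattice $L$, and let $B(m)$ be the closed ball of radius $m$ about the origin. The grid is *favorable* at size $S$ if $\lambda_1(L(S))\ge(S/f)^{1/d}$, where $f$ is fixed. All the minima are then of order $S^{1/d}$.

The letters $c$ and $C$ denote positive constants depending only on $d$ and $K$, and on $f$ where favorable grids are concerned. They may change from line to line. The symbol $C_0$ denotes a sufficiently large constant of this kind. **Throughout, the grid is large:** $l\ge C_0S_{\max}$, where $S_{\max}$ is the largest cache size under discussion. This does not restrict the lattices, which depend only on the $n_i$ modulo $S_{\max}$.

We measure the crowding of a lattice at scale $m$ by
$$\psi_L(m)=\frac1{\lambda_1}\prod_{i\ge2}\max\Bigl(1,\frac m{\lambda_i}\Bigr).$$
For $m\ge\lambda_1$ this is of order $|L\cap B(m)|/m$. Appendix A collects the facts (A1)–(A5) that we need about lattices. It also defines the vectors $v_j$ and $\eta_j$, the subspaces $V_j$, and the constant $\gamma$.

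For two caches write $\psi_i=\psi_{L_i}$. Let $k(m)$ be the number of successive minima of $L_2$ that are at most $m$, or $1$ if there are none. For $0<m_1\le m_2$ put
$$\Psi(m_1,m_2)=\max\Bigl\{\psi_2(m_2),\ \ \psi_1(m_1)\Bigl(\frac{m_2}{m_1}\Bigr)^{k(m_1)-1}\Bigr\}.$$
We call the pair *feasible* if $\Psi(m_1,m_2)\le1$. The exact threshold is unimportant.

**Lemma 1.** *Let $\Psi(m_1,m_2)\le A$ and $1/\lambda_1(L_1)\le\alpha\le A$. Then there are $m_1'\le m_2'$ with $m_i'\ge(\alpha/A)^2m_i$ and $\Psi(m_1',m_2')\le\alpha$.*

*Proof.* Put $\delta=\alpha/A$. If $k(m_1)=1$, take $(\delta m_1,\delta m_2)$. If $k(m_1)\ge2$ and $\delta m_2\ge m_1$, take $(m_1,\delta m_2)$. Otherwise take $(\delta m_1,\delta m_1)$. In each case (A4) gives the claim. ∎

## 3 A lower bound for cache loads in two caches

In this section the order is arbitrary, and we show that its two overheads are bounded below by a feasible pair.

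**Theorem 1.** *Let $S_1\mid S_2$. For every order there is a feasible pair $(m_1,m_2)$ with $\epsilon_1\ge c/m_1$ and $\epsilon_2\ge c/m_2$.*

The argument starts from the observation that, unless something is reloaded, translating two congruent points does not change which of them comes first. It follows that the delay between $x$ and $x+h$ grows at most linearly with the lattice vector $h$. The number of lattice vectors grows faster, and comparing the two rates gives the bound.

Fix a cache with lattice $L$ and overhead $\epsilon$, and put $\bar\epsilon=\epsilon+1/l$. A point $p$ is *intact* if $p\in R$ and $u(p)$ is loaded only once. All probabilities in this section refer to a uniformly random $x\in R$. If $\Gamma\ni0$ is a connected set of grid points, then
$$\Pr[\,x+\Gamma\text{ contains a point that is not intact}\,]\le C|\Gamma|\bar\epsilon. \tag{1}$$
Replacing $x$ by $x+g$ raises the probability of an exceptional event by at most $C|g|/l$, where $x+g\notin R$ also counts as exceptional. We use this without comment.

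For each $h\in\mathbb Z^d$ fix a shortest grid path $\Gamma_h$ from $0$ to $h$. Let $U_h$ be the set of $x$ for which all points of $x+\Gamma_h$ are intact.

Let $\Lambda$ be a sublattice of $L$, of any rank. The *$\Lambda$-list* of $x$ is the set $(x+\Lambda)\cap R$ sorted by $\prec$. A *segment* is a set of consecutive members of a list, and "between" includes the end points. For $h\in\Lambda$, the *lag* $D_\Lambda(x,h)$ is the distance between the positions of $x$ and $x+h$ in their list. It is $\infty$ if either point lies outside $R$. Lags depend on the order but not on the cache.

We need the discrete Hardy–Littlewood maximal inequality. For a function $F\ge0$ on $R$,
$$\Pr[\,x\text{ lies in a segment on which the mean of }F\text{ exceeds }1/4\,]\le8\,\mathbb EF. \tag{2}$$
To see this, choose a subfamily of these segments that has the same union and covers no point more than twice.

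**Lemma 2.** *(i) If $x,y\in U_h$ and $x-y\in L$, then $x\prec y$ if and only if $x+h\prec y+h$.*

*(ii) If $h\in L$, $|h|\le m$ and $T>0$, then $\Pr[D_L(x,h)>T]\le Cm/T+Cm\bar\epsilon$.*

*Proof.* (i) It suffices to treat one step $e$ of the path and to assume $x\prec y$. The values $u(x)$ and $u(y)$ share a location and are each loaded once. Hence all reads of $u(x)$ precede all reads of $u(y)$. The points $x+e$ and $y+e$ are distinct users of $u(x)$ and $u(y)$ respectively, so $x+e\prec y+e$.

(ii) Assume $h\ne0$. Consider a gap between consecutive members of an $L$-list, at the moment just after the earlier member is evaluated. Suppose that $x\in U_h$ and $x+h$ lie on opposite sides of this gap. Then some edge $(x+g,x+g')$ of the path $x+\Gamma_h$ has exactly one evaluated end. The value $u(x+g)$ has been read and will be read again, so it is in the cache. For a given $g$ this can hold for only one $x$ in the list. Summing over all gaps gives
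$$\sum_{x\in U_h}D_L(x,h)\le|\Gamma_h|\,|R|.$$
Markov's inequality and (1) finish the proof. ∎

**Lemma 3.** *Let $b_1,\dots,b_k$ be nonzero vectors of $\Lambda$, with $k\le d$, and put $Y(x)=\max_{i,\pm}D_\Lambda(x,\pm b_i)$. Let $h=\sum a_ib_i$, where the $a_i$ are integers and $\sum|a_i||b_i|\le m$. Then, except with probability $Cm\bar\epsilon$,*
$$D_\Lambda(x,h)\le16\,Y(x)\sum|a_i|.$$

*Proof.* Let $a_i\neq0$, and write $a_ib_i=ab$ with $a=|a_i|$ and $b=\pm b_i$. Let $g\in\Lambda$ with $|g|\le m$. We claim that each of the inequalities
$$D_\Lambda(x,ab)\le4a\,D_\Lambda(x,b),\qquad D_\Lambda(x+g,b)\le4D_\Lambda(x,b) \tag{3}$$
fails with probability at most $Cm\bar\epsilon$.

For the first, call $y$ *clean* if $y+jb\in U_b$ for all integers $|j|\le a$. By (1) and (2) we may assume that $x$ is clean, and that so are at least half of the points of the segment from $x$ to $x+ab$. Each clean $y$ in this segment lies between $x+jb$ and $x+(j+1)b$ for some $0\le j<a$. By $j$ applications of Lemma 2(i), the point $y-jb$ lies between $x$ and $x+b$. Hence
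$$\tfrac12D_\Lambda(x,ab)\le a\bigl(D_\Lambda(x,b)+1\bigr)\le2aD_\Lambda(x,b).$$

For the second, we may assume that $x,x+b\in U_g$. By (2), applied at $x+g$, we may also assume that $y-g\in U_g$ for at least half of the points $y$ of the segment from $x+g$ to $x+g+b$. Each such $y-g$ lies between $x$ and $x+b$, and the inequality follows in the same way.

Now put $g_i=\sum_{j<i}a_jb_j$. The triangle inequality gives $D_\Lambda(x,h)\le\sum_iD_\Lambda(x+g_i,a_ib_i)$. To each nonzero term apply the first inequality of (3) at $x+g_i$, and then the second with $g=g_i$. ∎

The next lemma turns bounds on lags into bounds on numbers of lattice points. Its second part passes from a lattice to a sublattice.

**Lemma 4.** *Let $T(x)\ge1$ be any function on $R$, and let $H$ be a finite nonempty set.*

*(i) Suppose that $H\subset\Lambda$ and that $\Pr[D_\Lambda(x,h)>T(x)]\le\sigma$ for each $h\in H$. Then $|H|\le6T(x)$, except with probability $2\sigma$.*

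*(ii) Let $0\ne b\in\Lambda\cap B(m)$, and let the points of $H\subset L\cap B(m)$ be pairwise incongruent modulo $\Lambda$. Suppose that $\Pr[D_L(x,h)>T(x)]\le\sigma$ for each $h\in H\cup(H+b)$. Then $|H|\,D_\Lambda(x,b)\le6T(x)$, except with probability $C(\sigma+m\bar\epsilon)$.*

*Proof.* At most $3T(x)$ members of a list lie within $T(x)$ positions of $x$.

(i) By Markov's inequality, except with probability $2\sigma$, at least half of the points $x+h$ are among these members.

(ii) Call $h\in H$ *good* for $x$ if $x,x+b\in U_h$ and both $D_L(x,h)$ and $D_L(x,h+b)$ are at most $T(x)$. By Markov's inequality we may assume that at least three quarters of $H$ is good. Let $F(y)$ be the fraction of $h\in H$ with $y\notin U_h$. By (1) and (2) we may assume that $F$ has mean at most $1/4$ on the segment $X$ of the $\Lambda$-list from $x$ to $x+b$.

Then at least half of the pairs $(y,h)\in X\times H$ have $h$ good and $y\in U_h$. For such a pair, Lemma 2(i) places $y+h$ between $x+h$ and $x+b+h$. So $y+h$ is within $T(x)$ positions of $x$ in the $L$-list. Different pairs give different points $y+h$, whence $|X||H|/2\le3T(x)$. ∎

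*Proof of Theorem 1.* Let $\sigma$ be a small constant, and put $m_i=\sigma/\bar\epsilon_i$, so that $m_1\le m_2$. Until $\sigma$ is fixed, the constants $c$ and $C$ do not depend on it. Lemma 2(ii) gives
$$\Pr[D_{L_i}(x,h)>m_i/\sigma]\le C\sigma\qquad\text{for }h\in L_i\cap B(3m_i). \tag{4}$$
If $m_i\ge1$, Lemma 4(i) yields $|L_i\cap B(m_i)|\le6m_i/\sigma$, and so $\psi_i(m_i)\le C/\sigma$ by (A3). If $m_i<1$, then $\psi_i(m_i)\le1$. This bounds $\Psi$ when $k=k(m_1)$ equals $1$.

Suppose that $k\ge2$. Take the minima $\lambda_j$ and the vectors $v_j$ of $L_2$, and let $\Lambda$ be generated by
$$b_j=\lceil m_1/\lambda_j\rceil v_j,\qquad 1\le j\le k.$$
These vectors have length at most $2m_1$. By (A2), every nonzero vector of $\Lambda$ has length at least $\gamma m_1$. Define $Y$ as in Lemma 3. Since $\Lambda$ lies in both $L_1$ and $L_2$, we can estimate $Y$ from either cache.

For the primary cache take $H=L_1\cap B(\gamma m_1/3)$. Its points are incongruent modulo $\Lambda$, and $|H|\ge cm_1\psi_1(m_1)$ by (A3). By (4) and Lemma 4(ii), except with probability $C\sigma$,
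$$Y(x)\le\frac{C}{\sigma\,\psi_1(m_1)}.$$

For the secondary cache put $M=m_2/m_1$ and take the vectors $\sum a_jb_j$ with $0\le a_j\le M$. There are at least $M^k$ of them. By Lemma 3 and Lemma 4(i), except with probability $C\sigma$,
$$M^k\le CM\,Y(x).$$

Fix $\sigma$ so small that some $x$ satisfies both inequalities. Then $\psi_1(m_1)M^{k-1}\le C$.

Thus $\Psi(m_1,m_2)\le C$ in all cases. Lemma 1 with $\alpha=1$ gives a feasible pair with $\bar\epsilon_i\ge c/m_i'$. By (A4), feasibility implies $m_i'\le CS_2$. As the grid is large, the term $1/l$ in $\bar\epsilon_i$ can be dropped at the cost of halving $c$. ∎

## 4 An upper bound for cache loads in two caches. Block sweep algorithm

We now show that every feasible pair is attained.

**Theorem 2.** *Let $S_1\mid S_2$ and $\lambda_1(L_1)\ge C_0$. For every feasible pair $(m_1,m_2)$ there is an order with $\epsilon_1\le C/m_1$ and $\epsilon_2\le C/m_2$.*

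We cut the grid into tiles for the secondary cache and cut the tiles into blocks for the primary cache. Lattice vectors are treated as data dependences, as in the work on storage mappings [11, 12, 13]. The block walls are tilted so that the dependences cross them in one direction, which is the tiling condition of Irigoin and Triolet [14]. The difficulty is to do this while keeping the blocks thick.

We first record the cost of walls. If a wall separates two users of $u(p)$, then $p$ is within $\Delta$ of it. Counting along the coordinate direction closest to the normal, we find that parallel walls spaced at least $r$ apart separate the users of at most
$$C|G|(1/r+1/l) \tag{5}$$
values. Each value is loaded at most $|K|$ times.

The algorithm takes a lattice $L=L(S)$, lengths $m$ and $r$, an integer $0\le k\le d$, and a vector $\xi_k$. This is a unit vector if $k\ge1$, and $\xi_0=0$. For $j>k$ define
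$$\theta_j=\min(1,\lambda_j/m),\qquad \xi_j=\eta_j+\theta_j\xi_{j-1},$$
so that $|\xi_j|\le d$. The *tiles* are the cells of a partition of space into equal cubes of diameter $\gamma m/(4d)$. A *block* is the part of a tile on which the indices $i_j=\lfloor\xi_j\cdot x/r\rfloor$, $j>k$, have given values. The *Block Sweep Algorithm* is the following.

```
do over all tiles
  do over the blocks of the tile, lexicographically in (i_d, ..., i_{k+1})
    evaluate q at the points x of the block, by increasing xi_k . x
  end do
end do
```

Ties are broken arbitrarily. In particular, for $k=0$ the order inside a block is free.

**Lemma 5.** *Assume that*

- *(a) $\psi_L(m)<\gamma/(4d\Delta)$;*
- *(b) $r\le\gamma\lambda_{k+1}/4$, if $k<d$;*
- *(c) $\theta_{k+1}\cdots\theta_d\,|\xi_k\cdot v|>d\Delta$ for all nonzero $v\in L\cap V_k\cap B(m)$.*

*Let a subset $X$ of a tile be evaluated without interruption in the order above. Then a value whose users all lie in $X$ is loaded at most once into the cache of size $S$.*

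*Proof.* A replacement load of $u(p)$ requires a read of some $u(p+v)$, with $0\ne v\in L$, between two reads of $u(p)$. This read takes place at a point $y\in X$. We show that $y$ comes strictly after all users $x$ of $u(p)$, or strictly before all of them, which is a contradiction.

Each user $x$ satisfies $|y-x-v|\le\Delta$. By (a) we have $|v|\ge\lambda_1>4d\Delta/\gamma$. Hence $|v|$ is at most twice the diameter of a tile, that is, $|v|\le\gamma m/(2d)$.

Let $j\ge k$ be least with $v\in V_j$. For $i\ge j$,
$$\xi_i\cdot v=\theta_{j+1}\cdots\theta_i\;\xi_j\cdot v.$$
These numbers all have the same sign. We claim that they exceed $d\Delta$ in absolute value. For $j=k$ this follows from (c). For $j>k$, (A2) and (b) give
$$|\xi_j\cdot v|\ge\gamma\lambda_j-\theta_jd|v|\ge\gamma\lambda_j/2>r+d\Delta, \tag{6}$$
and therefore $|\xi_i\cdot v|\ge\gamma\lambda_1\theta_{j+1}\cdots\theta_d/2\ge\gamma/(2\psi_L(m))>d\Delta$.

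Suppose the sign is positive; the other case is symmetric. Then $\xi_i\cdot y>\xi_i\cdot x$ for all $i\ge j$. If $j>k$, the indices $i_d,\dots,i_{j+1}$ of $y$ are at least those of $x$, and by (6) its index $i_j$ is larger. If $j=k$, all indices of $y$ are at least those of $x$, and $\xi_k\cdot y>\xi_k\cdot x$. In both cases $x\prec y$. ∎

*Proof of Theorem 2.* By Lemma 1 we may assume $\Psi(m_1,m_2)\le\alpha$, where $\alpha$ is a small constant and $C_0\ge1/\alpha$. The constants in the probability estimates below do not depend on $\alpha$. Run the algorithm with
$$L=L_2,\qquad m=m_2,\qquad k=k(m_1),\qquad r=\gamma m_1/4.$$
Conditions (a) and (b) hold. Choose $\xi=\xi_k$ uniformly on the unit sphere, so that $\Pr[|\xi\cdot v|\le s]\le Cs/|v|$.

It suffices to check (c) on primitive vectors. By (A5), applied to $L_2\cap V_k$, it fails with probability at most
$$C\,\frac{\psi_{L_2\cap V_k}(m_2)}{\theta_{k+1}\cdots\theta_d}=C\psi_2(m_2)\le C\alpha.$$
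When (c) holds, Lemma 5 and (5) give $\epsilon_2\le C/m_2$, because $m_2\le CS_2\le Cl$.

For the primary cache we may assume $m_1\ge1$, since otherwise the bound is trivial. Suppose that all users of $u(p)$ lie in one block, and that $u(p+v)$, with $0\ne v\in L_1$, is read at a point $y$ between two users $x\prec x'$. Then $y$ lies in the same block and $\xi\cdot x\le\xi\cdot y\le\xi\cdot x'$. Hence $|\xi\cdot v|\le\Delta$, and $|\xi_j\cdot v|\le r+d\Delta$ for $j>k$. As in Lemma 5, $|v|\le m_2$. Since $\eta_j=\xi_j-\theta_j\xi_{j-1}$, we conclude that
$$|\xi\cdot v|\le\Delta\quad\text{and}\quad v\in W=\{z\in B(m_2):\operatorname{dist}(z,V_k)\le Cm_1\}. \tag{7}$$
We must choose $\xi$ so that no nonzero $v\in L_1$ satisfies (7). Again only primitive vectors matter.

Let $k\ge2$, so that $m_1\ge\lambda_1(L_1)$. For $\rho\ge m_1$, the set $W\cap B(2\rho)$ is covered by $C(\rho/m_1)^k$ balls of radius $m_1/2$. Each of these contains at most $Cm_1\psi_1(m_1)$ points of $L_1$. We use (A5) for $|v|\le m_1$ and the shells $\rho<|v|\le2\rho$ for longer vectors. The probability that (7) has a solution is at most
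$$C\psi_1(m_1)+C\sum_{\rho=m_1,2m_1,4m_1,\ldots\,\le m_2}\psi_1(m_1)(\rho/m_1)^{k-1}\le C\alpha.$$

Let $k=1$. With probability at least $1/2$ we have $|\xi\cdot\eta_1|\ge c$, and then (7) forces $|v|\le Cm_1$. By (A5), the probability of a solution of that length is at most $C\psi_1(Cm_1)\le C\alpha$.

For small $\alpha$, some $\xi$ therefore satisfies (c) and leaves (7) without a solution. The primary cache then reloads only values whose users are separated by a tile wall or a block wall. Block walls are at least $r/d$ apart, so (5) gives $\epsilon_1\le C/m_1$. ∎

The trade-off changes abruptly at the successive minima of $L_2$. While $m_1<\lambda_2(L_2)$, the two caches do not constrain each other beyond $m_1\le m_2$. Each further minimum that $m_1$ passes multiplies the demand on the primary cache by $m_2/m_1$.

## 5 Lower and upper bounds for multiple caches

In this section the hierarchy has $J$ levels and the grid is favorable at each of their sizes. We put $\ell_j=S_j^{1/d}$ and iterate the arguments of the last two sections.

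**Lemma 6.** *There are constants $c_1,C_1$, independent of $J$, with the following property. If $\ell_{J+1}\ge\ell_J$ is any number and an order satisfies*
$$\sum_{j=1}^J\ell_{j+1}\bar\epsilon_j\le c_1,$$
*then $\ell_{J+1}^{\,d-1}\le C_1^JS_1$.*

*Proof.* Choose a reduced basis of each $L_j$, that is, a basis whose lengths have product at most $CS_j$ (see [1, Section 4] or [17]). Since the grid is favorable, all its vectors have length of order $\ell_j$. By Cramer's rule, the coordinates of $h\in L_j$ in this basis are at most $C|h|/\ell_j$ in absolute value.

Let $Y_j$ be the function $Y$ of Lemma 3 for this basis, with $\Lambda=L_j$. That lemma shows that each $h\in L_j\cap B(C\ell_{j+1})$ satisfies
$$D_{L_j}(x,h)\le C(\ell_{j+1}/\ell_j)\,Y_j(x),$$
except with probability $C\ell_{j+1}\bar\epsilon_j$.

For $j<J$ apply Lemma 4(ii) to cache $j$, with $\Lambda=L_{j+1}$ and with $b$ running through the basis vectors of $L_{j+1}$ and their negatives. For $H$ take the $(\ell_{j+1}/\ell_j)^d$ points of $L_j$ in the half-open parallelepiped spanned by that basis. For $j=J$ apply Lemma 4(i) with $H=L_J\cap B(\ell_{J+1})$, which has at least $c(\ell_{J+1}/\ell_J)^d$ points. We obtain
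$$\ell_{j+1}^{\,d-1}Y_{j+1}(x)\le C\ell_j^{\,d-1}Y_j(x)\quad(j<J),\qquad \ell_{J+1}^{\,d-1}\le C\ell_J^{\,d-1}Y_J(x).$$
The $j$-th of these inequalities fails with probability at most $C\ell_{j+1}\bar\epsilon_j$.

Finally, Lemma 2(ii) gives $Y_1(x)\le C\ell_1$, except with probability $1/2+C\ell_1\bar\epsilon_1$. If $c_1$ is small, some $x$ satisfies all these inequalities, and combining them proves the lemma. ∎

**Lemma 7.** *There is an order with $\epsilon_j\le C\bigl(S_j^{-1/(d-1)}+S_{j+1}^{-1/d}\bigr)$ for all $j$. Here $S_{J+1}=\infty$, and $C$ is independent of $J$.*

*Proof.* For sizes below a constant the bound is trivial, and we discard them. For each remaining size define a block sweep with
$$k=0,\qquad m=cS_j^{1/(d-1)},\qquad r=\gamma\lambda_1(L_j)/4.$$
Since $\psi_{L_j}(m)\le C\max(S_j^{-1/d},m^{d-1}/S_j)$, the conditions of Lemma 5 hold for small $c$.

Sort the points by their tile and block at level $J$. Break ties by tile and block at level $J-1$, and so on. The points that share their tiles and blocks at all levels above $j$, and their tile at level $j$, form a set $X$ as in Lemma 5. So cache $j$ reloads only values whose users are separated by a tile wall of level $j$ or by a wall of a higher level. By (5), level $i>j$ contributes at most $CS_i^{-1/d}$, and these terms decrease geometrically. ∎

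Let $I\subset\{1,\dots,J\}$ contain $1$. We think of $I$ as the set of levels for which the order is tuned. For a level $j$, let $i$ be the largest element of $I$ with $i\le j$, and let $i'$ be the next element of $I$. Put
$$E_j(I)=S_i^{-1/(d-1)}+S_{i'}^{-1/d},$$
omitting the second term if there is no next element.

**Theorem 3.** *Let the grid be favorable at $S_1\mid\dots\mid S_J$, and allow the constants to depend on $J$.*

*(a) For every order there is a set $I$ with $\epsilon_j\ge cE_j(I)$ for all $j$.*

*(b) For every set $I$ there is an order with $\epsilon_j\le CE_j(I)$ for all $j$.*

*Proof.* (a) Put $\sigma=c_1/J$ and $I=\{1\}\cup\{j\ge2:\ell_j\bar\epsilon_{j-1}>\sigma\}$. Fix $j$. If $i'$ exists, then $\bar\epsilon_j\ge\bar\epsilon_{i'-1}>\sigma S_{i'}^{-1/d}$.

Next put $m=\sigma/\bar\epsilon_j$. If $m\ge\ell_j$, apply Lemma 6 to the levels $i,\dots,j$, with $m$ as the final length. This gives $m^{d-1}\le CS_i$. If $m<\ell_j$, then $j\in I$, so $i=j$ and $m^{d-1}\le S_i$. Hence $\bar\epsilon_j\ge cE_j(I)$, and the term $1/l$ can be dropped because the grid is large.

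(b) Apply Lemma 7 to the levels in $I$ and use $\epsilon_j\le\epsilon_i$. ∎

For example, let $d=3$ and $S_2=S_1^{6/5}$. Up to constants one can have
$$(\epsilon_1,\epsilon_2)=(S_1^{-1/2},S_1^{-1/2})\qquad\text{or}\qquad(\epsilon_1,\epsilon_2)=(S_1^{-2/5},S_1^{-3/5}).$$
Every order is at least as costly as one of these two, so no intermediate compromise exists. In general, two caches on a favorable grid can both have overhead $O(S_i^{-1/(d-1)})$ exactly when $S_2=O(S_1)$ or $S_2=\Omega(S_1^{d/(d-1)})$.

We now let the order face all power-of-two sizes at once. Appendix B shows that grids favorable at all these sizes exist.

**Theorem 4.** *Let the grid be favorable at every power of two up to $S_{\max}=2^t$. Let $S$ and $Z$ range over powers of two.*

*(a) For every order and every $S$ with $C_0\le S\le S_{\max}^{1/3}$,*
$$\sum_{S\le Z\le S^3}Z^{1/d}\,\epsilon(Z)\ge c.$$
*In particular, $\epsilon(Z)\ge cZ^{-1/d}/\log Z$ for some $Z$ in this range.*

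*(b) There is an order with $\epsilon(S)\le CS^{-1/d}/\log S$ for all $2\le S\le S_{\max}$.*

*Proof.* (a) Fix a power of two $Q\ge\max(2,C_1^{12})$. Let $S_j=Q^{j-1}S$, let $J$ be largest with $S_J\le S^3$, and put $\ell_{J+1}=\ell_J$. Then
$$\ell_{J+1}^{\,d-1}\ge S_J^{1/2}\ge Q^{-1/2}S^{3/2},\qquad C_1^JS_1\le Q^{1/12}S^{7/6}.$$
For $S\ge C_0$ the conclusion of Lemma 6 is false, so $\sum\ell_{j+1}\bar\epsilon_j>c_1$. The terms $1/l$ contribute at most $CS^{3/d}/l\le c_1/2$ to this sum. Since $\ell_{j+1}\le Q\ell_j$, the claim follows.

(b) We tune different parts of the grid for different sizes. Put $\beta=d/(d-1)$. Cut the grid into $t$ slabs whose thicknesses differ by at most one, and evaluate them one after another. In slab $j$, for $0\le j<t$, use the order of Lemma 7 for the sizes $2^a\le S_{\max}$ with $a$ in
$$A_j=\bigl\{\lceil\beta^{\,i+j/t}\rceil:i\in\mathbb Z\bigr\}.$$
Inside a slab, the term $1/l$ of (5) becomes $Ct/l$. These terms and the slab boundaries together add at most $Ct^2/l$ to the overhead.

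Let $S=2^s$ with $1\le s\le t$, and let $a\le s<a'$ be consecutive elements of $A_j$. Then $a'\le\beta a+1$, so $2^{-a/(d-1)}\le C2^{-a'/d}$. A value loaded once at size $2^a$ is also loaded once at size $2^s$. Apart from the terms already counted, slab $j$ therefore has overhead at most $C2^{-a'/d}$ at size $S$.

The number of slabs with $a'\in A_j$ is at most the number of multiples of $1/t$ in the interval $(\log_\beta(a'-1),\log_\beta a']$. This is at most $1+Ct/a'\le Ct/s$. Hence
$$\epsilon(2^s)\le\frac Cs\sum_{a'>s}2^{-a'/d}+\frac{Ct^2}{l}\le\frac{C\,2^{-s/d}}{s}.\qquad∎$$

## 6 Array sizes with short lattice vectors

Lattice vectors shorter than the stencil cause the spikes in cache misses measured in [1]. That paper also observes that a moderately short vector allows wide pencils in its cache fitting algorithm. In a hierarchy, such a vector is necessary if the single-cache lower bound is to be met at every size.

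The *Morton order* sorts points by the integer obtained by interleaving the binary digits of their coordinates.

**Theorem 5.** *(a) For every $A$ there is a constant $C_A$ with the following property. If $S_1\mid S_2$, $S_2\ge C_AS_1$, and some order has $\epsilon_i\le AS_i^{-1/(d-1)}$ for $i=1,2$, then*
$$\lambda_1(L_2)\le C_AS_2/S_1.$$
*In particular, if one order has $\epsilon(S)\le AS^{-1/(d-1)}$ at all powers of two $S\le2^t$, then $\lambda_1(L(2^t))$ is bounded in terms of $A$, $d$ and $K$.*

*(b) For every $t$ there are arbitrarily large cubic grids on which the Morton order has $\epsilon(S)\le CS^{-1/(d-1)}$ at all powers of two $S\le2^t$.*

*Proof.* (a) Theorem 1 gives a feasible pair with $m_i\ge(c/A)S_i^{1/(d-1)}$. If $k(m_1)\ge2$, then (A4) gives
$$1\ge\psi_1(m_1)\frac{m_2}{m_1}\ge\frac{c\,m_1^{d-2}m_2}{S_1}\ge\frac{c}{A^{d-1}}\Bigl(\frac{S_2}{S_1}\Bigr)^{1/(d-1)},$$
which is false for large $C_A$. So $\lambda_2(L_2)>m_1$, and (A1) gives $\lambda_1(L_2)\le CS_2/m_1^{d-1}\le C_AS_2/S_1$.

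For the last assertion take $S_2=2^t$, and let $S_2/S_1$ be the least power of two above $C_A$. If $2^t$ is too small for this, use $\lambda_1(L(2^t))\le2^t$.

(b) Appendix B provides grids and a vector $v^*$, with all coordinates greater than $\Delta$, such that every vector of $L(S)$ shorter than $cS^{1/(d-1)}$ is an integer multiple of $v^*$. We may assume that $S$ exceeds a constant. Choose dyadic cubes with side of order $S^{1/(d-1)}$ whose diameter plus $\Delta$ is less than $cS^{1/(d-1)}$.

The Morton order finishes each cube before entering another. Let all users of $u(p)$ lie in one cube. The only conflicting values read in that cube are of the form $u(p+jv^*)$ with $j\ne0$. For $j>0$, every user of such a value exceeds every user of $u(p)$ in all coordinates, and therefore comes later. For $j<0$ it comes earlier. So $u(p)$ is not reloaded, and (5) gives the bound. ∎

Theorems 4(b) and 5(b) rely on the way a direct-mapped cache chooses what to evict. To show this, let $\epsilon^*(S)$ be the overhead in a fully associative LRU cache of size $S$ that sees all reads.

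**Theorem 6.** *For every order and every power of two $S$ with $l\ge C_0S^3$, there is a power of two $Z\in[S,S^3]$ with $\epsilon^*(Z)\ge cZ^{-1/d}$.*

*Proof.* Put $N=S^3$, and suppose that $\epsilon^*(Z)\le\delta Z^{-1/d}$ for all these $Z$, where $\delta<1$ is a small constant. The function $\epsilon^*$ is nonincreasing and at most $|K|$, so $\sum_{s=1}^N\epsilon^*(s)\le CN^{(d-1)/d}$.

The *stretch* of a grid edge in $R$ is the distance between the positions of its ends in the order. If $(x,x+e_i)$ has stretch at least $|K|(s+1)$, then at least $s$ points are evaluated between two consecutive users of $u(x)$. These points read at least $s$ distinct other values, so a cache of size $s$ reloads $u(x)$. There are thus at most $d\epsilon^*(s)|G|$ such edges.

Call an edge *long* if its stretch is at least $|K|(N+1)$. There are at most $d\delta N^{-1/d}|G|$ long edges. Summing over $s$ shows that the other edges have total stretch at most $C|G|N^{(d-1)/d}$.

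Put $m=\lfloor cN^{1/d}/\delta\rfloor$. For small $\delta$ and large $C_0$ we have $2\le m\le l/4$. Pack $R$ with at least $|G|/(4m)^d$ disjoint cubes of side $m$. If $c$ is small, half of these cubes contain at most $m^{d-1}/2$ long edges each.

By the edge-isoperimetric inequality [16], a subset containing between one quarter and three quarters of such a cube has at least $m^{d-1}$ boundary edges in it. This applies to the evaluated part of the cube at $m^d/4$ or more moments. The stretch of an edge counts the moments at which exactly one of its ends is evaluated. So the edges that are not long have total stretch at least $c|G|m^{d-1}$, which is a contradiction for small $\delta$. ∎

## 7 Conclusions and future work

For direct-mapped caches with one-word lines on large grids, the interference lattices determine which overheads can be achieved together. We have found this set, up to constants, for two caches when no lattice vector is shorter than a constant, and for any fixed number of caches on favorable grids. Over all power-of-two sizes, the best uniform bounds for a single order are as follows.

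| Caches and grids | Best uniform overhead |
|---|---|
| Fully associative LRU, any grid | $\Omega(S^{-1/d})$ |
| Direct-mapped, grids favorable at all sizes | $\Theta(S^{-1/d}/\log S)$ |
| Direct-mapped, grids of Theorem 5(b) | $\Theta(S^{-1/(d-1)})$ |

These are asymptotic statements about replacement loads, which are a lower-order part of all loads. We have not optimized the constants or measured running times.

Three or more caches on arbitrary grids remain open, and we have not treated longer lines or several arrays. Set-associative caches need a new argument, because Lemma 2(i) fails once two congruent values can be in the cache together.

## Appendix A: Successive minima and lattice points

Let $L\subset\mathbb Z^d$ be a nonzero lattice of any rank. Choose independent vectors $v_j\in L$ with $|v_j|=\lambda_j$. Let $V_j$ be the span of $v_1,\dots,v_j$, with $V_0=\{0\}$, and let $\eta_j\in V_j$ be a unit vector orthogonal to $V_{j-1}$. The symbol $\asymp$ denotes equality up to factors depending on $d$.

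Minkowski's second theorem [17, Ch. VIII] states that
$$\det L\asymp\prod_j\lambda_j. \tag{A1}$$
The lattice $L\cap V_j$ has minima $\lambda_1,\dots,\lambda_j$. It lies in layers parallel to $V_{j-1}$, spaced $\det(L\cap V_j)/\det(L\cap V_{j-1})$ apart. By (A1) there is therefore a constant $\gamma=\gamma(d)\in(0,1]$ with
$$|\eta_j\cdot v|\ge\gamma\lambda_j\qquad\text{for }v\in(L\cap V_j)\setminus V_{j-1}. \tag{A2}$$
Counting layers gives the upper bound in
$$|L\cap B(m)|\asymp\prod_j\max(1,m/\lambda_j)=\max(\lambda_1,m)\,\psi_L(m). \tag{A3}$$
The vectors $\sum a_jv_j$ with integers $0\le a_j\le m/(d\lambda_j)$ give the lower bound.

The function $\psi_L$ is nondecreasing and equals $1/\lambda_1$ for $m\le\lambda_2$. For $\delta\le1$ and $\delta m\ge\lambda_2$ it satisfies $\psi_L(\delta m)\le\delta\psi_L(m)$. Together with (A1), this gives
$$\psi_L(\delta m)\le\max\bigl(1/\lambda_1,\ \delta\psi_L(m)\bigr)\quad(\delta\le1),\qquad \psi_{L(S)}(m)\ge c\,m^{d-1}/S. \tag{A4}$$

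A nonzero vector of $L$ is *primitive* if it is not a multiple of a shorter one. We have
$$\sum_{v\text{ primitive},\ |v|\le m}\frac1{|v|}\le C\psi_L(m). \tag{A5}$$
Indeed, $\pm v_1$ contribute at most $2/\lambda_1$, and all other primitive vectors have length at least $\lambda_2$. By (A3), a shell $2^{-i-1}m<|v|\le2^{-i}m$ with $2^{-i}m\ge\lambda_2$ contributes at most $C\psi_L(2^{-i}m)\le C2^{-i}\psi_L(m)$.

## Appendix B: The existence of grids suited to all cache sizes

We use the 2-adic form of Liouville's argument on algebraic numbers. Let $\nu$ be $d$ or $d-1$, let $g=\lceil\Delta\rceil$, and put
$$P(X)=(6g+1)X^\nu+(6g+3)\sum_{i=1}^{\nu-1}X^i+(18g+6).$$
The coefficients have greatest common divisor $1$, and $P$ is irreducible by Eisenstein's criterion at $3$. Since $P(0)$ is even and $P'(0)$ is odd, Hensel's lemma gives arbitrarily large $n$ with $P(n)\equiv0\bmod 2^t$. Take the grid with all sides equal to $n$.

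For $v\in\mathbb Z^d$ put $Q_v(X)=\sum_iv_iX^{i-1}$, where the $v_i$ are now the coordinates of $v$. Let $S\mid2^t$ and $v\in L(S)$, so that $S$ divides both $P(n)$ and $Q_v(n)$.

Consider the resultant of $P$ and $Q_v$, taking $Q_v$ with formal degree $d-1$. It is an integer of absolute value at most $C|v|^\nu$. It lies in the ideal of $\mathbb Z[X]$ generated by $P$ and $Q_v$, so it is divisible by $S$. It vanishes only if $P$ divides $Q_v$. Hence every $v\in L(S)$ satisfies
$$P\mid Q_v\qquad\text{or}\qquad|v|\ge cS^{1/\nu}.$$

For $\nu=d$, the first alternative means $v=0$. The grid is then favorable at every power of two up to $2^t$, with $f$ independent of $t$, as required in Theorem 4.

For $\nu=d-1$, the first alternative means that $v$ is an integer multiple of the coefficient vector $v^*$ of $P$. All coordinates of $v^*$ exceed $\Delta$, as required in Theorem 5(b).
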